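# Strong Rationality in Arbitrary Markov Games from Single-Agent Inverse Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Fu, Tacchetti, Perolat and Bachrach (2021) proved that solving one single-agent inverse reinforcement learning problem per player, each to accuracy $\epsilon$, gives $2N\epsilon$-strongly rational behavior in an $N$-player normal-form game. They left Markov games open. We extend their reduction to every finite Markov game, with no coverage assumption, by training each player against adaptively chosen opponents. With $2m-1$ single-agent problems per player, the error is $O(N|\mathcal S|^{1/m}\epsilon/(1-\gamma))$, so logarithmically many problems remove the number of states from the error. We prove a matching lower bound, in all parameters at once, for reductions that combine the learned policies state by state. When the single-agent method also matches history-dependent utilities, the horizon factor disappears and we recover the original bound $2N\epsilon$ in every Markov game.

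## 1. Introduction

A model of strategic agents should reproduce their incentives as well as their behavior. Strong rationality (Waugh et al., 2011) makes this precise: under every candidate utility function, the learned behavior should be almost as close to equilibrium as the demonstrated behavior.

Fu et al. (2021) obtained this property from single-agent inverse reinforcement learning (IRL). Their inverse equilibrium single-agent reduction (IESAR) runs IRL once for each player, with the other players fixed to the experts. Their Theorem 4.2 states that, for a reward class containing all induced rewards, $\epsilon$-utility matching implies $2N\epsilon$-strong rationality in normal-form games. They list a general method for Markov games as an open problem.

In a Markov game, a deviating player can lead the others to states that the experts never visit. Even exact matching of on-path behavior then gives no guarantee (Tang et al., 2024, Theorem 4.3), so we allow the experts to be observed against other opponents. A difficulty remains. IRL returns a different policy for each opponent, each accurate only against that opponent, and there are exponentially many deviations. We need one policy that is accurate against all of them.

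We make three contributions. Write $H=1/(1-\gamma)$.

1. We give a reduction that makes $2m-1$ single-agent calls per player and is $96Nu|\mathcal S|^{1/m}\epsilon$-strongly rational. Here $u\le H$ measures how much one action can change a return. Thus $O(\log|\mathcal S|)$ calls give error $O(Nu\epsilon)$, however small $\epsilon$ is. A number of calls independent of $|\mathcal S|$ also suffices.
2. If the calls match utilities over histories, we obtain $66N\epsilon$ with a number of calls logarithmic in $1/\epsilon$, and $2N\epsilon$ with polynomially many calls. Neither error bound contains a horizon, coverage or state-space factor.
3. We show that $NH|\mathcal S|^{1/m}\epsilon$ is the exact worst-case order for statewise reductions. Logarithmically many calls are needed however the policies are combined.

| Method | Game | What must have error $\epsilon$ | Coverage | Guarantee |
|---|---|---|---|---|
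| IESAR (Fu et al., 2021) | Normal-form | One IRL call per player | n/a | $2N\epsilon$ |
| J-IRL (Tang et al., 2024) | Markov | One joint IRL call | Needed | $O(u\epsilon/\beta)$ |
| MALICE (Tang et al., 2024) | Markov | A joint loss, maximized over deviations | Needed | $O(u\epsilon)$ |
| BLADES (Tang et al., 2024) | Markov | A joint loss, maximized over deviations | Not needed | $O(u\epsilon)$ |
| Corollary 4.3.1 | Markov | $O(\log\lvert\mathcal S\rvert)$ IRL calls per player | Not needed | $192Nu\epsilon$ |
| Theorem 5.1 | Markov | IRL calls over histories | Not needed | $2N\epsilon$ |

*Table 1: Guarantees in units of total return, so a per-step error of $\epsilon/H$ counts as $\epsilon$. Joint errors already include all players. The quantity $\beta\le1/|\mathcal S|$ lower-bounds the experts' state visitation probabilities. The last three rows use the experts off the equilibrium path.*

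Section 2 reviews earlier work and Section 3 fixes notation. Section 4 presents and analyzes the reduction. Section 5 removes the horizon factor, and Section 6 proves the lower bounds.

## 2. Related Work

**Inverse equilibria.** Utility matching goes back to apprenticeship learning (Abbeel & Ng, 2004; Syed & Schapire, 2008). We take from Fu et al. (2021) the reduction to induced MDPs and the argument that replaces one player at a time.

**Multi-agent imitation learning.** The closest later work is by Tang et al. (2024), who study strong rationality under the name *regret gap* and also allow correlated experts. They show that the factor $1/\beta$ is unavoidable for joint IRL. They remove it by reducing to online convex optimization of a loss that ranges over all deviations. We assume only a batch single-agent learner that is accurate against one opponent at a time.

Bergerault et al. (2026) give further impossibility results for occupancy matching, and positive results under continuity of best responses. Freihaut et al. (2025a, 2025b) and Viano et al. (2026) bound the number of expert samples used by specific algorithms in tabular and linear games. Our question is complementary: the learner is a black box whose error $\epsilon$ may be adversarial and need not shrink with repetition.

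**Boosting.** Our method is a form of boosting (Freund & Schapire, 1997) with median aggregation (Kégl, 2003). Collaborative learning handles $k$ distributions in $O(\log k)$ rounds (Blum et al., 2017; Chen et al., 2018; Nguyen & Zakynthinou, 2018), and Haghtalab et al. (2025) trade rounds against samples. Treating every deterministic deviation as a distribution would make $\log k$ linear in $|\mathcal S|$. Our Lemma 4.2 depends instead on the logarithm of a coverability coefficient, in the spirit of Xie et al. (2023).

Several ingredients are classical. Our update uses a reverse information projection (Csiszár & Tusnády, 1984), as does reward-weighted policy search (Dayan & Hinton, 1997). The metric median is due to Nemirovski and Yudin (1983). Section 5 uses the sequence form (von Stengel, 1996) and entropic updates of occupancy measures (Zimin & Neu, 2013). Section 6.1 resembles searching with lies (Rivest et al., 1980).

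## 3. Preliminaries

### 3.1 Reinforcement Learning

An MDP has finite state and action sets $\mathcal S$ and $\mathcal A$, transitions $P$, initial distribution $\rho_0$ and discount $\gamma\in[0,1)$. We write $R(\pi)=E_\pi\sum_{t\ge0}\gamma^tR(s_t,a_t)$ for the return and $Q_R^\pi$ for the action-value function. The *occupancy* $d^\pi(s)=\sum_t\gamma^t\Pr_\pi[s_t=s]$ has total mass $H$.

We use three standard facts (Puterman, 1994). Some stationary policy is optimal among all policies. The occupancies of stationary policies form a polytope. For stationary $\pi$, the occupancy is the unique solution of

$$d(s')=\rho_0(s')+\gamma\sum_{s,a}d(s)\pi(a|s)P(s'|s,a).\tag{1}$$

We also use the performance difference identity for stationary policies (Kakade & Langford, 2002):

$$R(\pi)-R(\pi')=\sum_sd^\pi(s)\big\langle\pi(s)-\pi'(s),\,Q_R^{\pi'}(s,\cdot)\big\rangle.\tag{2}$$

### 3.2 Inverse Reinforcement Learning

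A *call* takes an MDP without rewards and a demonstrator $\pi^E$. It runs IRL, runs RL on the learned reward, and returns the resulting policy, which we call the *answer*.

**Definition 3.1.** *An answer $\pi$ is $\epsilon$-utility matching for a reward class $\mathcal R$ if $|R(\pi)-R(\pi^E)|\le\epsilon$ for all $R\in\mathcal R$.*

We use no other property of the RL and IRL algorithms. Throughout, $0<\epsilon<H$.

### 3.3 Markov Games

A Markov game has $N\ge2$ players with finite action sets $\mathcal A_j$, and its transitions depend on the joint action. Utilities belong to a class $\mathcal U$ of functions $U(s,a_{1:N})\in[0,1]$. A *profile* $\boldsymbol\pi$ consists of one independently randomizing policy per player. Policies are stationary except in Section 5.

An *opponent* for player $j$ is a map $\sigma:\mathcal S\to\Delta(\mathcal A_{-j})$. It may correlate the other players. Averaging the transitions over $\sigma$ gives the *induced MDP* $\mathcal M_j^\sigma$, an ordinary MDP on $\mathcal S$ and $\mathcal A_j$.

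### 3.4 Strong Rationality

The regret of a profile is

$$\mathrm{Reg}(\boldsymbol\pi,U_{1:N})=\max_i\Big[\sup_{\pi_i'}U_i(\pi_i',\boldsymbol\pi_{-i})-U_i(\boldsymbol\pi)\Big].$$

**Definition 3.2.** *A profile $\hat{\boldsymbol\pi}$ is $\zeta$-strongly rational with respect to experts $\boldsymbol\pi^E$ if $\mathrm{Reg}(\hat{\boldsymbol\pi},U_{1:N})\le\mathrm{Reg}(\boldsymbol\pi^E,U_{1:N})+\zeta$ for all $U_{1:N}\in\mathcal U^N$.*

In particular, if $\boldsymbol\pi^E$ is a $\delta$-Nash equilibrium, then $\hat{\boldsymbol\pi}$ is a $(\delta+\zeta)$-Nash equilibrium. Fu et al. display the bracket with the opposite sign. Our upper bounds control the absolute change in each player's bracket, so they hold under either convention. They do not require the experts to be in equilibrium.

## 4. From Utility Matching to Strong Rationality

Player $j$ must imitate its expert wherever one other player can lead the game. We therefore define the polytope

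$$K_j=\mathrm{conv}\big\{d^{(\pi_i',\boldsymbol\pi^E_{-i})}:\ i\ne j,\ \pi'_i\text{ stationary}\big\}.$$

Every $d\in K_j$ is the occupancy of $\pi_j^E$ in some induced MDP. To see this, write $d=\sum_l\lambda_ld^{(l)}$, where $d^{(l)}$ arises against the opponent $\sigma^{(l)}$, and set

$$\sigma[d](s)=\frac{\sum_l\lambda_ld^{(l)}(s)\,\sigma^{(l)}(s)}{d(s)},$$

with an arbitrary choice where $d(s)=0$. Averaging (1) over $l$ shows that $d$ solves (1) for the pair $(\pi_j^E,\sigma[d])$.

For each player the algorithm starts from a point $d_1\in K_j$. Let $C<\infty$ be such that, for every player,

$$d\le C\,d_1\quad\text{coordinatewise for all }d\in K_j.\tag{3}$$

We can always take $C=|\mathcal S|$: for each state choose a point of $K_j$ maximizing that coordinate, and let $d_1$ be the average of these points.

To allow restricted reward classes, fix sets of *tests* $F_{j,s}\subseteq[0,1]^{\mathcal A_j}$ that contain $0$ and are closed under $f\mapsto1-f$. Then

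$$D_{j,s}(p,q)=\sup_{f\in F_{j,s}}\langle p-q,f\rangle$$

is a pseudometric on $\Delta(\mathcal A_j)$ bounded by $1$. We write $\mathrm{med}$ for the median and use $0\ln0=0$.

---

**Algorithm 1** Boosted IESAR, with $T=2m-1$ calls per player

For each player $j$, separately:

1. For $k=1,\dots,T$:
   - Make a call on $\mathcal M_j^{\sigma[d_k]}$ with demonstrator $\pi_j^E$, and let $\pi_{j,k}$ be the answer.
   - Set $\ell_k(s)=D_{j,s}(\pi_{j,k}(s),\pi_j^E(s))$.
   - Choose $e_k\in\arg\max_{e\in K_j}\sum_sd_k(s)\ell_k(s)\ln e(s)$.
   - Set $d_{k+1}=(d_k+e_k)/2$.
2. At each state $s$, set $\hat\pi_j(s)=\pi_{j,k}(s)$ for an index $k$ minimizing $\mathrm{med}_l\,D_{j,s}(\pi_{j,k}(s),\pi_{j,l}(s))$.

---

### 4.1 Analysis

We make two assumptions.

- **(A1)** Each answer for player $j$ is $\epsilon$-utility matching in the MDP of its call. The reward class contains every $R$ with $R(s,\cdot)\in F_{j,s}$ for all $s$.
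- **(A2)** There is a constant $u$ such that, for all $U\in\mathcal U$, profiles $\boldsymbol\pi$, and $j,s,a_{-j},p,q$,
$$\big|\langle p-q,\,Q_U^{\boldsymbol\pi}(s,\cdot,a_{-j})\rangle\big|\le u\,D_{j,s}(p,q).$$

The constant $u$ is analogous to the recoverability constant of Tang et al. (2024). If $F_{j,s}=[0,1]^{\mathcal A_j}$, then (A1) is occupancy matching and (A2) holds in *every* Markov game with $u=H$.

In a normal-form game, with one state and $\gamma=0$, take as tests the induced rewards $U(\cdot,a_{-j})$, their complements, and the constants $0$ and $1$. Then $u=C=1$. Complements and constants are matched automatically, so the hypotheses of Fu et al.'s Theorem 4.2 imply ours.

We first convert utility matching into a bound on the scores $\ell_k$.

**Lemma 4.1.** *Under (A1), $\langle d_k,\ell_k\rangle\le2\epsilon$ for every $k$.*

*Proof.* Let $\pi=\pi_{j,k}$, and let $d^\pi$ be its occupancy in the MDP of call $k$. Choose any $f_s\in F_{j,s}$ and put $R(s,\cdot)=f_s$. Then

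$$\sum_sd_k(s)\langle\pi_j^E(s)-\pi(s),f_s\rangle=R(\pi_j^E)-R(\pi)+\sum_s\big(d^\pi(s)-d_k(s)\big)\langle\pi(s),f_s\rangle.$$

The difference of returns is at most $\epsilon$. The last sum is at most $\sum_s(d^\pi(s)-d_k(s))_+$. This is at most $\epsilon$, by matching the indicator reward of $\{s:d^\pi(s)>d_k(s)\}$. Now take the supremum over each $f_s$. □

The next lemma is the main step. It turns accuracy at $T$ points of a convex set into accuracy of the median on the whole set, with no additive error term.

**Lemma 4.2.** *Let $X$ be finite, let $K\subset\mathbb R_{\ge0}^X$ be compact and convex, and let $d_1\in K$ be strictly positive. For $k=1,\dots,T=2m-1$, let $\ell_k\ge0$ satisfy $\langle d_k,\ell_k\rangle\le\alpha$. Let $e_k$ maximize $\sum_xd_k(x)\ell_k(x)\ln e(x)$ over $K$, and let $d_{k+1}=(d_k+e_k)/2$. Then there is $h\ge0$ with $\langle d,h\rangle\le2\alpha$ for all $d\in K$ and*

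$$\mathrm{med}_k\,\ell_k(x)\le4\Big(\frac{d_{T+1}(x)}{d_1(x)}\Big)^{1/m}h(x)\quad\text{for all }x.\tag{4}$$

*In particular, if $d\le Cd_1$ for all $d\in K$, then $\langle d,\mathrm{med}_k\,\ell_k\rangle\le8C^{1/m}\alpha$ for all $d\in K$.*

*Proof.* Each $d_k$ lies in $K$ and is strictly positive. The objective defining $e_k$ is finite at $d_1$, so $e_k(x)>0$ whenever $\ell_k(x)>0$. Put $h_k=d_k\ell_k/e_k$ at those points and $h_k=0$ elsewhere.

For $d\in K$, the derivative of the objective at $e_k$ in the direction $d-e_k$ is $\langle d,h_k\rangle-\langle d_k,\ell_k\rangle$. By optimality it is nonpositive, so

$$\langle d,h_k\rangle\le\alpha\quad\text{for all }d\in K.\tag{5}$$

Hence $h=\frac1m\sum_kh_k$ satisfies $\langle d,h\rangle\le2\alpha$.

Let $W_k=e_k/d_k$. Then $\ell_k=h_kW_k$ and $1+W_k=2d_{k+1}/d_k$, which gives

$$\prod_{k=1}^T\big(1+W_k(x)\big)=2^T\,\frac{d_{T+1}(x)}{d_1(x)}.$$

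Fix $x$, and let $I$ index the $m$ largest values $\ell_k(x)$. By the arithmetic-geometric mean inequality,

$$\big(\mathrm{med}_k\,\ell_k(x)\big)^m\le\prod_{k\in I}h_k(x)\prod_{k\in I}W_k(x)\le h(x)^m\,2^T\,\frac{d_{T+1}(x)}{d_1(x)}.$$

Since $2^{T/m}\le4$, this proves (4). The final claim follows because $d_{T+1}\in K$. □

We can now state the main theorem.

**Theorem 4.3.** *In any Markov game, under (A1) and (A2), the output of Algorithm 1 is $96Nu\,C^{1/m}\epsilon$-strongly rational with respect to $\boldsymbol\pi^E$. The starting points can always be chosen so that $C\le|\mathcal S|$.*

*Proof.* Put $\hat\ell_j(s)=D_{j,s}(\hat\pi_j(s),\pi_j^E(s))$. Fix $j$ and $s$, and let $r=\mathrm{med}_k\,\ell_k(s)$. At least $m$ answers are within distance $r$ of the expert at $s$, and they are within $2r$ of one another. The selected answer is therefore within $2r$ of at least $m$ answers. Since $2m>T$, one of these is within $r$ of the expert. Hence

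$$\hat\ell_j(s)\le3\,\mathrm{med}_k\,\ell_k(s).\tag{6}$$

By (3), every point of $K_j$ vanishes where $d_1$ does. Apply Lemma 4.2 on the remaining states, with $\alpha=2\epsilon$ from Lemma 4.1. Together with (6), it gives

$$\langle d,\hat\ell_j\rangle\le\epsilon':=48C^{1/m}\epsilon\quad\text{for all }d\in K_j.\tag{7}$$

Fix $U\in\mathcal U$, a player $i$, and a stationary deviation $\pi_i'$. The occupancy $d$ of $(\pi_i',\boldsymbol\pi_{-i}^E)$ belongs to $K_j$ for every $j\ne i$. Apply (2) to the joint policies $(\pi_i',\boldsymbol\pi^E_{-i})$ and $(\pi_i',\hat{\boldsymbol\pi}_{-i})$.

At each state, replace $\pi_j^E(s)$ by $\hat\pi_j(s)$ one player at a time, keeping the action-value function fixed. By (A2), averaged over $a_{-j}$, each replacement changes its expectation by at most $u\hat\ell_j(s)$. Thus

$$|U(\pi_i',\boldsymbol\pi^E_{-i})-U(\pi_i',\hat{\boldsymbol\pi}_{-i})|\le u\sum_{j\ne i}\langle d,\hat\ell_j\rangle\le(N-1)u\epsilon'.$$

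Stationary best responses exist against both profiles, so the two best-response values differ by at most this amount. The occupancy of $\boldsymbol\pi^E$ lies in every $K_j$, so the same argument gives $|U(\boldsymbol\pi^E)-U(\hat{\boldsymbol\pi})|\le Nu\epsilon'$. Each player's regret therefore changes by at most $(2N-1)u\epsilon'\le96NuC^{1/m}\epsilon$. □

**Corollary 4.3.1.** *Assume (A1) and (A2), and let $A=\max_i|\mathcal A_i|$.*

*(a) If $C\le|\mathcal S|$ and $m\ge\log_2|\mathcal S|$, the output is $192Nu\epsilon$-strongly rational.*

*(b) Let $d_1$ be the average, over $i\ne j$, of the occupancy in which player $i$ acts uniformly and the others follow their experts. Let $L=\lceil H\ln(H/\epsilon)\rceil$. If $m\ge\log_2(NA^LH/\epsilon)$, the output is $204Nu\epsilon$-strongly rational, whatever the number of states.*

*Proof.* Part (a) is immediate. For (b), the probability of being in a state at time $t$ under a deviation by $i$ is at most $A^t$ times its probability under uniform play by $i$. So all points of $K_j$ vanish where $d_1$ does. Times $t\ge L$ carry mass $\gamma^LH\le\epsilon$, and hence

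$$d(S')\le NA^Ld_1(S')+\epsilon\quad\text{for all }d\in K_j,\ S'\subseteq\mathcal S.$$

Let $\Lambda=NA^LH/\epsilon$ and $S'=\{s:d_{T+1}(s)>\Lambda d_1(s)\}$. Then $d_1(S')\le H/\Lambda$, so $d(S')\le2\epsilon$. On $S'$ the median score is at most $1$. Elsewhere on the support of $d_1$, (4) bounds it by $8h$, where $\langle d,h\rangle\le4\epsilon$.

Therefore $\langle d,\mathrm{med}_k\,\ell_k\rangle\le34\epsilon$. By (6), inequality (7) holds with $\epsilon'=102\epsilon$, and the rest of the proof of Theorem 4.3 applies. □

### 4.2 On Access to the Experts

Algorithm 1 never computes an equilibrium or enumerates deviations. Between calls it maximizes a concave function over $K_j$, which is described by the flow constraints of $N-1$ single-agent MDPs.

Like the analyses of Fu et al. and Tang et al., ours is at the population level. We use the dynamics and the experts' action distributions during training, to form $K_j$ and the scores. Theorem 6.2(b) shows that some feedback beyond the answers is necessary for a logarithmic number of calls. The returned policy does not consult the experts: it is a fixed function of the $T$ learned policies at the current state.

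## 5. Removing the Horizon Factor

In the worst case $u$ is of order $H$, and Section 6.1 shows that this loss is real under (A1). We now remove it by asking the single-agent method to match utilities over histories.

In this section all policies, opponents and deviations may depend on the history $x=(s_0,a_{0,1:N},\dots,s_t)$. An opponent induces an MDP whose states are histories. We replace (A1) and (A2) by one assumption.

- **(A3)** Each answer is $\epsilon$-utility matching in the MDP of its call, for all rewards $R(x,a_j)\in[0,1]$.

This asks more of the learner than (A1), and it places no condition on the game. It says that the answer and the expert generate histories, stopped at a geometric time, whose laws are within total variation $\epsilon/H$.

Let $B=\max\{2,\max_j|\mathcal A_{-j}|\}$ and $L=\lceil H\ln(6NH/\epsilon)\rceil$.

**Theorem 5.1.** *Assume (A3). In every Markov game:*

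*(a) With $2\lceil L\log_2B\rceil-1$ calls per player, one obtains a $66N\epsilon$-strongly rational profile that is determined by the dynamics and the answers.*

*(b) With $T=\lceil36N^2HL\ln B/\epsilon\rceil$ calls per player, one obtains a $2N\epsilon$-strongly rational profile. In it, each player privately draws one of its answers uniformly at the start and follows it.*

*Proof.* It suffices to find, for each $j$, a policy $\hat\pi_j$ with

$$|U(\hat\pi_j,\sigma)-U(\pi_j^E,\sigma)|\le\epsilon'\quad\text{for all opponents }\sigma\text{ and all }U\in\mathcal U.\tag{8}$$

Indeed, replacing players one at a time then changes the value of any unilateral deviation by at most $(N-1)\epsilon'$, and the value of the profile by at most $N\epsilon'$. So (8) implies $(2N-1)\epsilon'$-strong rationality.

Fix $j$, and let $Z$ be the finite set of pairs $z=(x,a_j)$ with $t<L$. The discounted probability of $z$ factors as $w_\sigma(z)y_\pi(z)$. Here $y_\pi(z)$ is the product of player $j$'s action probabilities, including that of $a_j$. The factor $w_\sigma(z)$ is $\gamma^t$ times the product of the initial, transition and opponent probabilities along $x$.

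The set $\mathcal W=\{w_\sigma\}\subset\mathbb R^Z$ is compact. It is also convex: a mixture of opponents is realized by weighting their action distributions by their posterior probabilities given $x$. The uniform opponent gives a point $w_1$ with $w\le B^Lw_1$ for all $w\in\mathcal W$. We discard the coordinates where $w_1=0$.

Write $y^E$ for the expert's weights, $w_k$ for those of the $k$th opponent, and $y_k$ for those of the $k$th answer. Applying (A3) to indicator rewards gives

$$\langle w_k,(y^E-y_k)_+\rangle\le\epsilon,\qquad\langle w_k,|y^E-y_k|\rangle\le2\epsilon.\tag{9}$$

For all $\sigma$ and $\pi$, the mass $\langle w_\sigma,y_\pi\rangle$ equals $(1-\gamma^L)H$. Put $\eta=1/(6N)$, so that $\gamma^LH\le\eta\epsilon$. Since utilities lie in $[0,1]$,

$$|U(\pi,\sigma)-U(\pi_j^E,\sigma)|\le\langle w_\sigma,(y^E-y_\pi)_+\rangle+\eta\epsilon=\tfrac12\langle w_\sigma,|y^E-y_\pi|\rangle+\eta\epsilon.\tag{10}$$

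*Part (a).* Choose the opponents by Lemma 4.2, with $K=\mathcal W$, $\ell_k=|y_k-y^E|$, $\alpha=2\epsilon$ and $m=\lceil L\log_2B\rceil$. Define the norm $\|f\|=\max_{w\in\mathcal W}\langle w,|f|\rangle$.

The coordinatewise median $\tilde y$ of the $y_k$ satisfies $|\tilde y-y^E|\le\mathrm{med}_k\,\ell_k$. The lemma therefore gives $\|\tilde y-y^E\|\le32\epsilon$. Let $\hat\pi_j$ minimize $\|y_\pi-\tilde y\|$ over all policies. The expert is a candidate, so the triangle inequality gives $\|y_{\hat\pi_j}-y^E\|\le64\epsilon$. By (10), inequality (8) holds with $\epsilon'=33\epsilon$.

*Part (b).* Restrict to the coordinates where $y^E>0$. Let $K=\{wy^E:w\in\mathcal W\}$, let $\mu_1=w_1y^E$, and let $\ell_k=(1-y_k/y^E)_+\in[0,1]$. With $\mathrm{KL}(\mu\|\nu)=\sum_z(\mu\ln(\mu/\nu)-\mu+\nu)$, set

$$\mu_{k+1}=\arg\min_{\mu\in K}\mathrm{KL}(\mu\,\|\,\mu_ke^{\eta\ell_k}).$$

Call $k$ uses an opponent with $w_ky^E=\mu_k$, so $\langle\mu_k,\ell_k\rangle\le\epsilon$ by (9). Each $\mu_k$ is strictly positive, because $K$ contains a strictly positive point and $t\ln t$ has slope $-\infty$ at zero.

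For $\mu\in K$, first-order optimality of $\mu_{k+1}$ gives the first inequality below, and $e^{\eta\ell}-1\le(\eta+\eta^2)\ell$ gives the last:

$$\begin{aligned}\mathrm{KL}(\mu\|\mu_{k+1})&\le\mathrm{KL}(\mu\|\mu_ke^{\eta\ell_k})\\&=\mathrm{KL}(\mu\|\mu_k)-\eta\langle\mu,\ell_k\rangle+\langle\mu_k,e^{\eta\ell_k}-1\rangle\\&\le\mathrm{KL}(\mu\|\mu_k)-\eta\langle\mu,\ell_k\rangle+(\eta+\eta^2)\epsilon.\end{aligned}$$

The vectors $\mu$ and $\mu_1$ have the same mass, at most $H$, and $\mu\le B^L\mu_1$. So $\mathrm{KL}(\mu\|\mu_1)\le HL\ln B$. Summing over $k$ yields

$$\frac1T\sum_k\langle\mu,\ell_k\rangle\le(1+\eta)\epsilon+\frac{HL\ln B}{\eta T}\le(1+2\eta)\epsilon.$$

The uniform mixture is a history-dependent policy with weights $\bar y=\frac1T\sum_ky_k$, and $(y^E-\bar y)_+\le y^E\frac1T\sum_k\ell_k$. By (10), inequality (8) holds with $\epsilon'=(1+3\eta)\epsilon$. Finally, $(2N-1)(1+\frac1{2N})<2N$. □

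The construction for player $j$ uses no other player's expert, and (8) holds against every opponent. The learned policy therefore remains accurate when all the other players are replaced. This is a policy-level counterpart of the player-agnostic rationality proposed by Fu et al.

## 6. Limits of Single-Agent Reductions

We return to stationary policies, and let $\mathcal U$ contain all utilities with values in $[0,1]$. An answer is *valid* if it is $\epsilon$-utility matching for all rewards $R(s,a_j)\in[0,1]$. A black-box guarantee must hold for every sequence of valid answers. Reductions in this section are deterministic and know the dynamics and $\epsilon$.

### 6.1 Tightness of Theorem 4.3

A *statewise reduction* makes $T$ calls for each player. Each opponent may depend on the entire expert profile and on that player's earlier answers. The output is

$$\hat\pi_j(s)=\Phi_{j,s}(\pi_{j,1}(s),\dots,\pi_{j,T}(s)),$$

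where $\Phi_{j,s}$ does not depend on the experts and $\Phi_{j,s}(q,\dots,q)=q$. This class includes IESAR, Algorithm 1, statewise averaging, and returning the last answer.

**Theorem 6.1.** *Let $N\ge2$, $\gamma\ge1/2$, $m=\lceil T/2\rceil$ and $n\ge8m+4$. There are $N$-player dynamics with $n+3$ states such that the following holds for all sufficiently small $\epsilon$. For every statewise reduction with $T$ calls, there are utilities, an exact Nash equilibrium $\boldsymbol\pi^E$, and valid answers for which*

$$\mathrm{Reg}(\hat{\boldsymbol\pi},U_{1:N})\ge10^{-5}\,NH\,n^{1/m}\epsilon.$$

*Proof.* The states are a hub, where play starts, $n$ cells, and two absorbing states called the exit and the sink. At the hub, player 1 chooses the exit or a cell. Players $2,\dots,N$ have actions $\{0,1\}$. From a cell, play moves to the sink if any of them plays $1$, and otherwise returns to the hub. We identify their action distributions with the probability of playing $1$. Put

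$$\kappa=\Big(\frac n{8m+4}\Big)^{1/m}\ge\max\Big\{1,\frac{n^{1/m}}{12}\Big\},\qquad\delta=\frac{\kappa\epsilon}{3H},\qquad p=\frac1{2NH},$$

and take $\epsilon$ small enough that $2n\delta\le p$.

*The experts.* Player 1 exits. Expert actions that do not affect transitions are fixed arbitrarily. Let $\mathbf q$ be the sequence of $m$ copies of $p$ followed by $T-m$ copies of $p+\delta$. For each player $j\ge2$ and cell $g$, define a sign and an expert probability $p_{j,g}$ as follows.

- If $\Phi_{j,g}(\mathbf q)\ge p+\delta/2$, the sign is $+1$ and $p_{j,g}=p$. The *perturbed rounds* for this sign are the last $T-m$.
- Otherwise the sign is $-1$ and $p_{j,g}=p+\delta$. The perturbed rounds for this sign are the first $m$.

Call $g$ *vulnerable for $j$* if some valid sequence of answers to player $j$'s calls takes the values $\mathbf q$ at $g$. The output at $g$ then errs by at least $\delta/2$ in the direction of the sign.

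*Most cells are vulnerable.* Fix $j$, and suppose that a set $G$ of at least $n/4$ non-vulnerable cells shares a sign $\theta$. We construct answers that contradict this. In unperturbed rounds, answer with the expert.

In a perturbed round, let $d$ be the expert's occupancy against the chosen opponent. Let $c_g$ be the probability that no player outside $\{1,j\}$ plays $1$ at $g$. Let $G'$ consist of the $\lfloor|G|/\kappa\rfloor$ cells of $G$ with the least occupancy, so that $d(G')\le H/\kappa$. Put $\omega=\sum_{g\in G'}d(g)c_g$.

Suppose $\omega>0$. Cells with $c_g<\omega/(2d(G'))$ contribute at most $\omega/2$ to this sum. Hence some $g_0\in G'$ has both $c_{g_0}\ge\omega/(2d(G'))$ and $d(g_0)c_{g_0}\ge\omega/(2n)$. Define

$$\Delta_g=\theta\delta\ \text{ on }G'\setminus\{g_0\},\qquad\Delta_{g_0}=-\theta\delta\,\frac{\omega-d(g_0)c_{g_0}}{d(g_0)c_{g_0}},$$

and $\Delta_g=0$ elsewhere. If $\omega=0$, choose any $g_0\in G'$ and use $\Delta_{g_0}=0$ instead. Answer with the probabilities $p_{j,g}+\Delta_g$ at the cells and with the expert elsewhere. These probabilities lie in $[0,1]$ because $|\Delta_g|\le2n\delta\le p$.

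By construction $\sum_gd(g)c_g\Delta_g=0$, so the total flows into the hub and the sink are unchanged. By (1), the answer has the same state occupancy $d$ as the expert. Also $d(g_0)|\Delta_{g_0}|\le2\delta\,d(G')$. The matching error is therefore at most

$$\sum_gd(g)|\Delta_g|\le3\delta\,d(G')\le\epsilon,$$

and the answer is valid.

Now replace $G$ by $G'\setminus\{g_0\}$, which has at least $|G|/\kappa-2$ elements. After $r\le m$ perturbed rounds, at least $n/(4\kappa^r)-2r\ge1$ cells remain. A cell that remains at the end has received the values $\mathbf q$, which is a contradiction. Thus each player $j\ge2$ has more than $n/2$ vulnerable cells.

*Combining the players.* By averaging over cells and signs, there are a cell $g^*$, a sign $\theta$, and a set $J$ of at least $(N-1)/4\ge N/8$ players for whom $g^*$ is vulnerable with sign $\theta$. Give these players the corresponding answers, and answer all other calls exactly. This is possible because each player's calls do not depend on the other players' answers. The players outside $J$ then output their experts.

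Let $\lambda_g$ be the experts' probability of moving from $g$ to the sink, and put $\lambda=\lambda_{g^*}$. Let $\hat\lambda$ be the output's probability of doing so at $g^*$. Let $\lambda'$ be that probability when the players in $J$ use exactly $p+\delta/2$ and the others use their experts. By monotonicity, $\lambda'$ lies between $\lambda$ and $\hat\lambda$.

All action probabilities defining $\lambda_g$ and $\lambda'$ are at most $2p$, so $\lambda_g,\lambda'\le1/H$. On this range, each partial derivative of the sink probability is at least $1-2Np=\gamma\ge1/2$. Hence

$$\theta(\lambda'-\lambda)\ge|J|\delta/4\ge N\delta/32.\tag{11}$$

*The utilities.* Players $2,\dots,N$ have utility zero. We describe player 1's utility in $[-\frac12,\frac12]$, since adding $\frac12$ does not change regret. It is $0$ at the hub and at $g^*$, $-\frac12$ at the other cells, and $\theta/2$ at the sink. If the sink probability at $g^*$ is $x$, always choosing $g^*$ has value

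$$V(x)=\frac{\theta H}2\cdot\frac{\gamma^2x}{1-\gamma^2+\gamma^2x}.$$

Give the exit the utility $V(\lambda)/(\gamma H)$, so that exiting is worth $V(\lambda)$. This utility lies in $[-\frac12,\frac12]$ because $\gamma x\le1-\gamma^2+\gamma^2x$ on $[0,1]$.

Against the experts, a one-step deviation to $g^*$ gains nothing. A one-step deviation to another cell $g$ gains

$$-\frac\gamma2+\gamma^2(\lambda_g-\lambda)\Big(\frac{\theta H}2-V(\lambda)\Big)\le-\frac\gamma2+\frac{\gamma^2}2\le0.$$

So $\boldsymbol\pi^E$ is an exact equilibrium.

Under the output, player 1 still exits, and can gain $V(\hat\lambda)-V(\lambda)$ by always choosing $g^*$. The function $\theta V$ is increasing, and for $x\le1/H$,

$$\theta V'(x)=\frac H2\cdot\frac{\gamma^2(1-\gamma^2)}{(1-\gamma^2+\gamma^2x)^2}\ge\frac{1/8}{(3/H)^2}=\frac{H^2}{72}.$$

By (11), the gain is at least $\frac{H^2}{72}\cdot\frac{N\delta}{32}=\frac{NH\kappa\epsilon}{6912}\ge10^{-5}NHn^{1/m}\epsilon$. □

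Theorem 4.3 with $u=H$ gives the matching upper bound. In the range of Theorem 6.1, the best worst-case guarantee of a statewise reduction is therefore

$$\Theta\!\left(\frac{N\,|\mathcal S|^{1/\lceil T/2\rceil}\,\epsilon}{1-\gamma}\right).$$

### 6.2 Arbitrary Ways of Combining the Answers

We now allow the output to be any stationary profile computed from the answers.

**Theorem 6.2.** *Consider reductions with $T$ calls per player in two-player games. Let $\gamma>0$, and let $\epsilon$ be sufficiently small.*

*(a) Suppose that the opponents may depend on the experts, while the output depends on them only through the answers and $b$ further bits. For every integer $\kappa\ge2$, there are dynamics with $(b+\lceil T\log_2\kappa\rceil+1)\kappa^T+2$ states on which no guarantee below $\gamma\kappa\epsilon/2$ is possible.*

*(b) Suppose that the opponents and the output depend on the experts only through the answers. For every $n$, there are dynamics with $n+2$ states on which no guarantee below $\gamma n\epsilon/(2T)$ is possible.*

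*Proof.* From the initial state, player 1 chooses an exit or one of $n$ cells, all absorbing. Its expert exits, and its calls are answered exactly. Player 2 has actions $\{0,1\}$ and does not affect transitions. Its expert plays $1$ at cell $g$ with probability $\frac12+\delta\xi_g$, where $\xi_g\in\{-1,0,1\}$ and $\delta\le\frac12$. It plays uniformly elsewhere.

Say that the output *misses* $g$ if $\xi_g\ne0$ and $\xi_g(\hat\pi_2(1|g)-\frac12)\le0$. We claim that a miss costs at least $\gamma H\delta/2$. Give player 2 utility zero, and consider two cases.

- If $\hat\pi_1$ exits with probability at most $\frac12$, pay player 1 one unit at the exit and nothing elsewhere. Its regret is at least $\gamma H/2$.
- Otherwise, pay player 1 the amount $\frac12-\delta$ at the exit, one unit at $g$ when player 2 takes its expert's less likely action, and nothing elsewhere. Choosing $g$ then gains at least $\gamma H\delta/2$.

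In both cases the experts have regret zero, which proves the claim.

For (a), let $M=b+\lceil T\log_2\kappa\rceil+1$, $n=M\kappa^T$ and $\delta=\kappa\epsilon/H$. Arrange the cells in a $\kappa$-ary hierarchy of depth $T$ whose leaves are blocks of $M$ cells. At each call for player 2, descend to the child block with the least occupancy, which is at most $H/\kappa$. Answer $\frac12$ on that block and follow the expert elsewhere. The error is at most $\delta H/\kappa=\epsilon$, so the answer is valid.

All answers are determined by the final leaf and the values of $\xi$ outside it. Draw $\xi$ uniformly from $\{\pm1\}^n$. For a fixed leaf and a fixed string of $b$ bits, the resulting output misses no cell of that leaf with probability at most $2^{-M}$. There are $\kappa^T2^b<2^M$ such pairs, so some $\xi$ forces a miss.

For (b), answer every call for player 2 with the uniform policy. This fixes the opponents and the output. Some cell $g$ has total occupancy at most $TH/n$ over the $T$ calls. With $\delta=n\epsilon/(TH)$, the answers are valid for both experts that have $\xi_g=\pm1$ and $\xi=0$ elsewhere. The output misses $g$ for one of them. □

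Take $\gamma=1/2$ and a large constant $\kappa$ in part (a). It follows that an $O(\epsilon)$ guarantee needs $\Omega(\log(|\mathcal S|/(b+1)))$ calls, however the answers are combined. The number of calls in Corollary 4.3.1(a) is thus optimal in order, even among reductions that may store $|\mathcal S|^{0.99}$ additional bits about the experts.

## 7. Conclusions and Future Work

Single-agent utility matching yields strong rationality in every finite Markov game, provided each player is trained against suitably chosen opponents. Under state-action matching, logarithmically many calls give error $O(N\epsilon/(1-\gamma))$, and we determined the optimal tradeoff between calls and error for statewise reductions. Under matching over histories, the normal-form bound $2N\epsilon$ holds unchanged.

Several questions remain. We count single-agent calls rather than samples, and a finite-sample analysis would also have to cover the estimation of scores and occupancies. The projection in Theorem 5.1(a) ranges over a tree of histories, and we do not claim that it is efficient. We have shown that the horizon factor under (A1) is necessary only for statewise reductions. Finally, our experts randomize independently, and we have not extended the per-player reduction to correlated equilibria.

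## References

Abbeel, P., & Ng, A. Y. (2004). Apprenticeship learning via inverse reinforcement learning. In *ICML*.

Bergerault, A., Cevher, V., & Mehr, N. (2026). Matching multiple experts: On the exploitability of multi-agent imitation learning. arXiv:2602.21020.

Blum, A., Haghtalab, N., Procaccia, A. D., & Qiao, M. (2017). Collaborative PAC learning. In *NeurIPS*.

Chen, J., Zhang, Q., & Zhou, Y. (2018). Tight bounds for collaborative PAC learning via multiplicative weights. arXiv:1805.09217.

Csiszár, I., & Tusnády, G. (1984). Information geometry and alternating minimization procedures. *Statistics & Decisions*, Supplement 1.

Dayan, P., & Hinton, G. E. (1997). Using expectation-maximization for reinforcement learning. *Neural Computation*, *9*(2).

Freihaut, T., Viano, L., Cevher, V., Geist, M., & Ramponi, G. (2025a). Learning equilibria from data: Provably efficient multi-agent imitation learning. arXiv:2505.17610.

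Freihaut, T., Viano, L., Nevali, E., Cevher, V., Geist, M., & Ramponi, G. (2025b). Rate optimal learning of equilibria from data. arXiv:2510.09325.

Freund, Y., & Schapire, R. E. (1997). A decision-theoretic generalization of on-line learning and an application to boosting. *Journal of Computer and System Sciences*, *55*(1).

Fu, J., Tacchetti, A., Perolat, J., & Bachrach, Y. (2021). Evaluating strategic structures in multi-agent inverse reinforcement learning. *Journal of Artificial Intelligence Research*, *71*, 925–951.

Haghtalab, N., Montasser, O., & Qiao, M. (2025). Sample-adaptivity tradeoff in on-demand sampling. arXiv:2511.15507.

Kakade, S., & Langford, J. (2002). Approximately optimal approximate reinforcement learning. In *ICML*.

Kégl, B. (2003). Robust regression by boosting the median. In *COLT*.

Nemirovski, A. S., & Yudin, D. B. (1983). *Problem Complexity and Method Efficiency in Optimization*. Wiley.

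Nguyen, H. L., & Zakynthinou, L. (2018). Improved algorithms for collaborative PAC learning. arXiv:1805.08356.

Puterman, M. L. (1994). *Markov Decision Processes*. Wiley.

Rivest, R. L., Meyer, A. R., Kleitman, D. J., Winklmann, K., & Spencer, J. (1980). Coping with errors in binary search procedures. *Journal of Computer and System Sciences*, *20*(3).

Syed, U., & Schapire, R. E. (2008). A game-theoretic approach to apprenticeship learning. In *NeurIPS*.

Tang, J., Swamy, G., Fang, F., & Wu, Z. S. (2024). Multi-agent imitation learning: Value is easy, regret is hard. arXiv:2406.04219.

Viano, L., Freihaut, T., Nevali, E., Cevher, V., Geist, M., & Ramponi, G. (2026). Multi-agent imitation learning with function approximation: Linear Markov games and beyond. arXiv:2602.22810.

von Stengel, B. (1996). Efficient computation of behavior strategies. *Games and Economic Behavior*, *14*(2).

Waugh, K., Ziebart, B. D., & Bagnell, J. A. (2011). Computational rationalization: The inverse equilibrium problem. In *ICML*.

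Xie, T., Foster, D. J., Bai, Y., Jiang, N., & Kakade, S. M. (2023). The role of coverage in online reinforcement learning. In *ICLR*.

Zimin, A., & Neu, G. (2013). Online learning in episodic Markovian decision processes by relative entropy policy search. In *NeurIPS*.
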